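\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title[Weighted competitive learning of monotone Boolean functions]{Weighted competitive learning of monotone Boolean functions: a general lower bound that is tight on two levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an error-free, possibly randomized, algorithm reconstructs every monotone Boolean function of $n$ variables with $n^a$ oracle questions per minimal upper set plus $n^b$ questions per maximal lower set. We prove that $\max(a,b)+\sqrt{ab}\ge 1$. So the factor $n$ in the bound for Gainanov's algorithm cannot be lowered to $n^{1-\varepsilon}$ without paying a power of $n$ on the other side. For functions that change their value only on two consecutive levels we give a deterministic algorithm which attains the whole curve up to logarithmic factors. We do not prove a matching upper bound for arbitrary monotone functions.
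\end{abstract}

\maketitle

\section{Introduction}
\noindent
Consider a list of $n$ constraints and a solver which tells us whether a chosen subset $S$ of $N:=\{1,\dots,n\}$ is contradictory. Adding constraints never removes a contradiction, so the answers form a monotone Boolean function $f:2^N\to\{0,1\}$. We would like to find the family $\cU$ of minimal contradictory sets and the family $\cL$ of maximal consistent sets with few calls of the solver, see e.g.\ \cite{marco}. The same task occurs in the search for maximal frequent item sets \cite{gunopulos}. Abstractly, we have to reconstruct $f$ by asking an oracle for single values.

The worst case of this problem was settled by Hansel \cite{hansel}. Kurz \cite{kurz} proposed to compare the number of questions with $|\cU|+|\cL|$, the number needed to verify a correct guess. He placed the best possible ratio $c_n^\star$ between $(1-o(1))\log_2 n$ and $n$. The upper bound comes from Gainanov's algorithm \textsc{Find-Border} \cite{gainanov}, whose two variants ask at most
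\[
  n|\cU|+|\cL|+1\qquad\text{and}\qquad |\cU|+n|\cL|+1
\]
questions. The algorithms in \cite{ehlers,gunopulos} have guarantees of the same shape. Since one of the two families is often much larger than the other, the two coefficients matter separately. We therefore ask for which pairs $(\alpha,\beta)$ a bound of $\alpha|\cU|+\beta|\cL|$ questions is possible.

Counting the functions with $|\cU|=1$, as in \cite{kurz}, gives $\alpha+\beta i\ge\log_2\binom{n}{i}$ for all $i$. This forces $\alpha=\Omega(n)$ if $\beta$ is constant, but says nothing once $\beta\ge\log_2 n$. The bounds for learning hidden hypergraphs \cite{abasi,angluinchen} are stated in terms of the number and the size of the sets in $\cU$ and do not compare with $|\cL|$. We know of no published result which excludes that $\alpha$ and $\beta$ are both logarithmic.

In Section~\ref{sec_lower} we show that $\alpha=n^a$ and $\beta=n^b$ can be achieved by an error-free algorithm, even a randomized one, only if
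\begin{equation}\label{eq_curve}
  \max(a,b)+\sqrt{ab}\ \ge\ 1 .
\end{equation}
The two variants of \textsc{Find-Border} sit at the end points $(1,0)$ and $(0,1)$ of the boundary curve, so neither can be improved in the exponent. The middle point corresponds to $c_n^\star=\Omega\big(\sqrt{n/\log n}\big)$. The hard functions change their value only on two consecutive levels of $2^N$. In Section~\ref{sec_upper} we prove that for all such functions condition~\eqref{eq_curve} is also sufficient, up to logarithmic factors and with a deterministic algorithm. The curve runs below the line $a+b=1$ except at its ends and its middle. For instance, it contains $\left(\frac23,\frac16\right)$.

\section{Preliminaries}
\noindent
Let $\cM_n$ be the set of monotone functions $f:2^N\to\{0,1\}$. The minimal upper sets $\cU$ of $f$ are the inclusion-minimal sets of value $1$, and the maximal lower sets $\cL$ are the inclusion-maximal sets of value $0$. Passing to the dual function $S\mapsto 1-f(N\setminus S)$ interchanges $|\cU|$ and $|\cL|$. So it suffices to put the larger weight on $\cU$, and for a real weight $k\ge 1$ we set
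\[
  m_k(f):=k|\cU|+|\cL| .
\]
A deterministic algorithm for a class $\mathcal{C}\subseteq\cM_n$ is a decision tree that identifies every $f\in\mathcal{C}$. A randomized algorithm is a probability distribution on deterministic ones. By $A(f)$ we denote the (expected) number of questions of $A$ on $f$. The \emph{competitivity of $A$ for weight $k$} is the maximum of $A(f)/m_k(f)$ over $f\in\mathcal{C}$. The number $c_n^\star$ is its minimum over deterministic algorithms for $\mathcal{C}=\cM_n$ and $k=1$.

We recall how \textsc{Find-Border} works. It keeps a list of members of $\cU$. As long as possible, it asks a set $S$ which is maximal among the sets containing no listed set and is not yet known to have value $0$. The answer $0$ shows $S\in\cL$. After the answer $1$, the set $S$ is shrunk to a new member of $\cU$. The shrinking can be done by repeated binary search: find the shortest initial segment of $S$ that has value $1$ together with the elements kept so far, keep its last element, and stop when the empty segment suffices. If all members of $\cU$ have at most $r$ elements, this takes in total at most
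\begin{equation}\label{eq_findborder}
  O(r\log n)\,|\cU|+|\cL|
\end{equation}
questions.

For $2\le r\le n-1$ let $\cM_{n,r}$ consist of those $f\in\cM_n$ with $f(S)=0$ for $|S|<r-1$ and $f(S)=1$ for $|S|>r$. We call them \emph{two-level functions}. Throughout we write
\[
  d:=n+1-r,\qquad \ell:=\ln n .
\]
Duality maps $\cM_{n,r}$ onto $\cM_{n,d}$. Let $\cX$ and $\cY$ be the families of subsets of size $r-1$ and $r$, and call $x\in\cX$ and $y\in\cY$ \emph{neighbors} if $x\subset y$. Each $x$ has $d$ neighbors and each $y$ has $r$ neighbors, so there is a number $W$ with
\[
  |\cX|=rW,\qquad |\cY|=dW .
\]
Two distinct sets have at most one common neighbor.

We call $x\in\cX$ \emph{exceptional} if $f(x)=1$, and $y\in\cY$ exceptional if $f(y)=0$. The family $\cE$ of exceptional sets determines $f\in\cM_{n,r}$, and monotonicity means exactly that no two members of $\cE$ are neighbors. For $V\subseteq\cX\cup\cY$, a \emph{hole of $V$} is a member of $V\setminus\cE$ without a neighbor in $\cE\cap V$. If no $V$ is mentioned, we mean $V=\cX\cup\cY$. Inside $\cX\cup\cY$,
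\begin{equation}\label{eq_border}
  \begin{aligned}
    &\cU\text{ consists of the exceptional sets in $\cX$ and the holes in $\cY$,}\\
    &\cL\text{ consists of the exceptional sets in $\cY$ and the holes in $\cX$.}
  \end{aligned}
\end{equation}
All further members of $\cU$ have size $r+1$, and all further members of $\cL$ have size $r-2$.

Up to logarithmic factors, the optimal competitivity on $\cM_{n,r}$ will be
\[
  \rho(r,d,k):=\exp\left(\frac{\ln(r/k)\,\ln(d/k)}{\ln(rd/k)}\right).
\]
We use this notation for all real $r,d\ge k\ge 1$ with $\max(r,d)>1$.

\begin{lemma}\label{lem_rho}
  The number $\rho=\rho(r,d,k)$ has the following properties.
  \begin{enumerate}
    \item[(a)] $\ln(k\rho)\,\ln(rd/k)=\ln r\,\ln d$, and $k\le k\rho\le\min(r,d)$.
    \item[(b)] $\ln\frac{r}{k\rho}\,\ln\frac{d}{k\rho}=\ln(k\rho)\,\ln\rho$.
    \item[(c)] It is non-decreasing in $r$ and in $d$, and $\rho(r/t,d/t,k)\ge\rho/t$ for every $t\ge 1$ for which the left side is defined.
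  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $u=\ln(r/k)$, $v=\ln(d/k)$ and $z=\ln k$, so that $\ln\rho=uv/(u+v+z)$. Then $\ln(k\rho)=(u+z)(v+z)/(u+v+z)$, which gives (a). Expanding the left side of (b) and inserting (a) yields $\ln(k\rho)\,(\ln(k\rho)-\ln k)$. The partial derivatives of $\ln\rho$ in $u$ and $v$ are $v(v+z)/(u+v+z)^2$ and $u(u+z)/(u+v+z)^2$. They are non-negative with sum at most $1$, which gives (c).
\end{proof}

To relate $\rho$ to \eqref{eq_curve}, let $0\le b\le a<1$ and $\kappa=a-b$. We have $\rho(n,n,n^\kappa)=n^{(1-\kappa)^2/(2-\kappa)}$ and $b(2-\kappa)-(1-\kappa)^2=ab-(1-a)^2$. Hence
\begin{equation}\label{eq_equiv}
  b\ge\frac{(1-\kappa)^2}{2-\kappa}\quad\Longleftrightarrow\quad a+\sqrt{ab}\ge 1 .
\end{equation}

\section{Lower bounds on the weighted competitivity}
\label{sec_lower}
\noindent
Plain counting credits every answer with one bit. If exceptional sets are rare, most answers are worth much less. We express this by a biased form of Kraft's inequality. Entropies are taken with natural logarithms.

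\begin{lemma}\label{lem_coding}
  Let $f$ be a random element of $\cM_{n,r}$ with entropy $H$. For every algorithm $A$ for $\cM_{n,r}$ and every $0<q\le\frac12$ we have
  \[
    H\le \ln(1/q)\,\Ex|\cE|+2q\,\Ex A(f).
  \]
\end{lemma}
\begin{proof}
  By averaging we may assume that $A$ is deterministic. We may also assume that it asks only sets in $\cX\cup\cY$, none of them twice. Walk down its tree and declare each asked set exceptional with probability $q$, independently. The leaf of $f$ is reached with probability at least $\pi(f):=q^{|\cE|}(1-q)^{A(f)}$. Distinct functions have distinct leaves, so $\sum_f\pi(f)\le 1$. Gibbs' inequality gives $H\le\Ex\ln(1/\pi(f))$, and $-\ln(1-q)\le 2q$.
\end{proof}

Next we need functions of large entropy with few exceptional sets and few holes. We apply the usual random construction of small dominating sets \cite{alonspencer} once on each level.

\begin{lemma}\label{lem_random}
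  Let $n\ge 100$ and $1\le k\le\min(r,d)/\ell$. Put $\lambda=\ln\frac{d}{\ell}$ and $\mu=\ln\frac{r}{k\ell}$. There is a random $f\in\cM_{n,r}$ with
  \[
    H\ge W\lambda\ln\frac{r}{\ell},\qquad \Ex|\cE|\le W(\lambda+\mu),\qquad \Ex\, m_k(f)\le 8k\ell W .
  \]
\end{lemma}
\begin{proof}
  Note that $0\le\lambda,\mu\le\ell\le\min(r,d)$. Put $z=\lambda/r\le 1$ and $p=1-e^{-z}\le z$. First make every $x\in\cX$ exceptional with probability $p$, independently. A given $y\in\cY$ then has no exceptional neighbor with probability $(1-p)^r=\ell/d$. Make each such $y$ exceptional with probability $\mu/\ell$, again independently. No two exceptional sets are neighbors, so this defines an $f\in\cM_{n,r}$. The expected number of exceptional sets is $prW\le\lambda W$ in $\cX$ and $\mu W$ in $\cY$.

  For the entropy we may assume $z>0$. From $z-z^2/2\le p\le z$ and $z\ln(1/z)\le 1/e\le e^{-z}$ we get
  \[
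    p\ln\frac1p+(1-p)\ln\frac{1}{1-p}\ \ge\ \Big(z-\frac{z^2}{2}\Big)\ln\frac1z+ze^{-z}\ \ge\ z\ln\frac1z .
  \]
  The values on $\cX$ are independent, so $H\ge rWz\ln(1/z)=W\lambda\ln(r/\lambda)\ge W\lambda\ln(r/\ell)$.

  The expected number of holes in $\cY$ is at most $|\cY|\,\ell/d=\ell W$. Now fix $x\in\cX$ and condition on $x\notin\cE$. Two neighbors of $x$ have no other common neighbor. So the $d$ neighbors of $x$ are exceptional independently, each with probability at least $\mu/d$. Thus $x$ is a hole with probability at most $e^{-\mu}=k\ell/r$, and we expect at most $k\ell W$ holes in $\cX$.

  A set of size $r+1$ lies in $\cU$ only if all its subsets in $\cY$ are exceptional. Two given ones are both exceptional with probability $(\mu/\ell)^2(1-p)^{2r-1}\le e\mu^2/d^2$. Since $\binom{n}{r+1}\le Wd^2/r$, we expect at most $eW\mu^2/r\le e\ell W$ such members of $\cU$. Likewise, a set of size $r-2$ lies in $\cL$ with probability at most $p^2\le\lambda^2/r^2$. Since $\binom{n}{r-2}\le Wr^2/d$, we expect at most $W\lambda^2/d\le\ell W$ such members of $\cL$.

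  Together with \eqref{eq_border} this gives $\Ex|\cU|\le(2+e)\ell W$ and $\Ex|\cL|\le(k+2)\ell W$, hence $\Ex\, m_k(f)\le 8k\ell W$.
\end{proof}

\begin{theorem}\label{thm_lower}
  Let $n\ge 100$ and $1\le k\le\min(r,d)/\ell$. For weight $k$, every deterministic or randomized algorithm for $\cM_{n,r}$, and hence every algorithm for $\cM_n$, has competitivity at least
  \[
    \frac{1}{100}\,\rho\Big(\frac{r}{\ell},\frac{d}{\ell},k\Big)\ \ge\ \frac{\rho(r,d,k)}{100\ln n}.
  \]
\end{theorem}
\begin{proof}
  The displayed inequality is Lemma~\ref{lem_rho}(c). Put $\rho'=\rho(r/\ell,d/\ell,k)$ and $R=k\rho'$.

  Suppose first that $R\le e^2$. On the function with $\cE=\emptyset$ all sets in $\cX\cup\cY$ must be asked, because any one of them could be the only exceptional set. This function has $m_k=k|\cY|+|\cX|$, so the competitivity is at least $1/k\ge\rho'/e^2$.

  Now let $R>e^2$ and take $f$ from Lemma~\ref{lem_random}. Lemma~\ref{lem_rho}(a) says $(\lambda+\mu)\ln R=\lambda\ln(r/\ell)$. So Lemma~\ref{lem_coding} with $q=e/R$ gives
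  \[
    W(\lambda+\mu)\ln R\ \le\ H\ \le\ W(\lambda+\mu)(\ln R-1)+\frac{2e}{R}\,\Ex A(f),
  \]
  that is, $\Ex A(f)\ge W(\lambda+\mu)R/(2e)$. By the assumptions on $k$ and $n$,
  \[
    \lambda+\mu=\ln\frac{rd}{k\ell^2}\ \ge\ \ln\frac{\max(r,d)}{\ell}\ \ge\ \ln\frac{n}{2\ell}\ \ge\ \frac{\ell}{2}.
  \]
  Hence $\Ex A(f)/\Ex\, m_k(f)\ge\rho'/(32e)\ge\rho'/100$.
\end{proof}

For $k=1$ and $r=\lceil n/2\rceil$ we obtain $c_n^\star=\Omega\big(\sqrt{n/\log n}\big)$. Larger weights give the rest of the curve.

\begin{corollary}\label{cor_lower}
  Fix $a,b\ge 0$. Suppose that there are deterministic or randomized algorithms for $\cM_n$, or just for each of the classes $\cM_{n,r}$, with
  \[
    A(f)\le n^{a+o(1)}|\cU|+n^{b+o(1)}|\cL|
  \]
  for all $f$. Then $\max(a,b)+\sqrt{ab}\ge 1$.
\end{corollary}
\begin{proof}
  By duality we may assume $b\le a$, and for $a\ge 1$ there is nothing to prove. Otherwise put $\kappa=a-b<1$. The algorithms have competitivity at most $n^{b+o(1)}$ for weight $n^\kappa$. For $r=\lceil n/2\rceil$, Theorem~\ref{thm_lower} gives the lower bound $n^{(1-\kappa)^2/(2-\kappa)-o(1)}$. Now apply \eqref{eq_equiv}.
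\end{proof}

In particular, for $0<\varepsilon\le\frac12$ no algorithm for $\cM_n$ gets by with $O\big(n^{1-\varepsilon}|\cU|+n^{\varepsilon^2}|\cL|\big)$ questions. If the minimal upper sets are moderately small, then \textsc{Find-Border} has the right exponent for a whole range of weights, and this needs no restriction to two levels.

\begin{corollary}\label{cor_rank}
  Fix $0\le\kappa<1$, and let $r=r(n)$ satisfy $\ln\ln n=o(\ln r)$ and $\ln r=o(\ln n)$. On the class of all $f\in\cM_n$ whose minimal upper sets have at most $r$ elements, the optimal competitivity for weight $r^\kappa$ is $r^{1-\kappa+o(1)}$, with or without randomization.
\end{corollary}
\begin{proof}
  Since $\ln n=r^{o(1)}$, the upper bound follows from \eqref{eq_findborder}. The class contains $\cM_{n,r-1}$, to which Theorem~\ref{thm_lower} applies for large $n$. As $\ln r=o(\ln n)$, we have $\ln\rho(r-1,n+2-r,r^\kappa)=(1-\kappa-o(1))\ln r$.
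\end{proof}

\section{Nearly optimal algorithms for two levels}
\label{sec_upper}
\noindent
Our algorithm splits the unknown sets according to one variable and solves the two halves one after the other. An exceptional set in the first half settles its neighbor in the second half, which saves questions. On the other hand, a hole of the first half need not be a hole of the whole family, so we cannot simply charge questions to it. This goes wrong only if its neighbor in the second half is exceptional, and then we pass the charge on to that neighbor. We will see that for one of the two possible orders the savings cover the cost of doing so.

The bookkeeping uses multiplicative weights in the spirit of Littlestone's Winnow \cite{littlestone}. Letting a solved part make its neighborhood cheaper is also the idea behind spatial coupling in group testing \cite{cojaoghlan}.

Fix $1\le k\le\min(r,d)$ and put
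\[
  \rho=\rho(r,d,k),\qquad \alpha=ek\rho,\qquad \beta=e\rho,\qquad \delta=\frac{1}{6(\ell+1)} .
\]
To each set $v\in\cX\cup\cY$ we attach three constants $\bar s_v$, $\theta_v$, $K_v$, which depend only on its level:
\begin{align*}
  \bar s_{\cX}&=\beta, & \theta_{\cX}&=\frac{\ln\big(r/(k\rho)\big)}{\ln\beta}, & K_{\cX}&=\frac{\alpha+2\ell+2}{\delta},\\
  \bar s_{\cY}&=\alpha, & \theta_{\cY}&=\frac{\ln\big(d/(k\rho)\big)}{\ln\alpha}, & K_{\cY}&=\frac{\beta+2\ell+2}{\delta}.
\end{align*}
By Lemma~\ref{lem_rho}(a) we have $0\le\theta_v\le\ell$. Hence neighbors $v,w$ satisfy
\begin{equation}\label{eq_small}
  \frac{\bar s_v}{K_w}\le\delta,\qquad \frac{2(\theta_v+1)}{K_w}\le\delta .
\end{equation}
The choice of $\rho$ enters through Lemma~\ref{lem_rho}(b), which gives
\begin{equation}\label{eq_theta}
  \theta_{\cX}\theta_{\cY}=\frac{\ln(k\rho)}{\ln(k\rho)+1}\cdot\frac{\ln\rho}{\ln\rho+1}\ \le\ \frac{\ell}{\ell+1}=1-6\delta\ \le\ (1-\delta)^6 .
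\end{equation}

The input of our procedure is a family $V\subseteq\cX\cup\cY$ together with two \emph{prices} for each $v\in V$, namely $0<s_v\le\bar s_v$ and $t_v\ge 0$. From the prices we compute
\[
  \varphi_v:=s_v^{-\theta_v},\qquad p_v:=e^{-t_v/K_v},\qquad D_v:=\varphi_v+K_vp_v ,
\]
and we call $D_v$ the \emph{deposit} of $v$. The \emph{budget} of the input is
\[
  \Phi:=\sum_{v\in V}D_v\ +\sum_{v\text{ hole of }V}s_v\ +\sum_{v\in\cE\cap V}t_v .
\]
All its terms are non-negative. The procedure knows the deposits, but not the budget. We will use that
\begin{equation}\label{eq_cheap}
  D_v<1\quad\text{implies}\quad \varphi_v<1,\quad s_v>1,\quad p_v<1/K_v,\quad t_v>K_v\ln K_v>K_v .
\end{equation}

\medskip
\noindent\textbf{Procedure} \textsc{Sweep}. If $V$ is empty, stop. Otherwise perform the first of the following two steps that applies.

\smallskip
\noindent\emph{Question step.} This applies if some $v\in V$ has $D_v\ge 1$, or if $V=\{v\}$. Ask $v$ and delete it from $V$. If $v$ is exceptional, also delete its neighbors, which are then known not to be exceptional. Call \textsc{Sweep} on the rest, with unchanged prices.

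\smallskip
\noindent\emph{Splitting step.} Choose $j\in N$ that lies in some but not all members of $V$, and split $V$ into two halves according to $j$. The pairs of neighbors that get separated have the form $\{x,x\cup\{j\}\}$. So they form a matching $M$, and all their members in $\cX$ lie in the half without $j$. Call one half $V'$ and the other $V''$, in an order given by Lemma~\ref{lem_order} below. Write each pair of $M$ as $(v,w)$ with $v\in V'$ and $w\in V''$, and put
\[
  \Delta_v:=K_wp_w\big(e^{s_v/K_w}-1\big).
\]
Here and in the following two calls, $s$, $t$, $\varphi$ and $p$ denote the values at the start of the step.
\begin{enumerate}
  \item Call \textsc{Sweep} on $V'$, where for each $(v,w)\in M$ the set $v$ gets the prices $s_v-\Delta_v$ and $t_v+\varphi_w$. Afterwards $\cE\cap V'$ and the holes of $V'$ are known.
  \item For each $(v,w)\in M$, delete $w$ from $V''$ if $v$ is exceptional, and replace $t_w$ by $t_w-s_v$ if $v$ is a hole of $V'$. Call \textsc{Sweep} on what is left of $V''$.
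\end{enumerate}
All other prices are unchanged. Note that replacing $t_w$ by $t_w-s_v$ raises the deposit of $w$ by exactly $\Delta_v$.

\begin{lemma}\label{lem_order}
  In a splitting step, the new prices lie in the allowed ranges for both orders of the halves. For at least one order, the price changes in (1) do not increase the sum of the deposits in $V'$.
\end{lemma}
\begin{proof}
  All deposits are below $1$, so \eqref{eq_cheap} applies. Fix an order and a pair $(v,w)\in M$. We have $t_w>K_w\ge s_v$, so $t_w-s_v\ge 0$. Put $u=\Delta_v/s_v$. From $e^z-1\le z+z^2$ for $0\le z\le 1$ and from \eqref{eq_small} we get
  \[
    0\le u\le(1+\delta)p_w\le 2/K_w,\qquad (\theta_v+1)u\le\delta .
  \]
  In particular $0<s_v-\Delta_v\le s_v$, which proves the first claim.

  By the mean value theorem and Bernoulli's inequality, $\varphi_v$ grows by
  \[
    \varphi_v\big((1-u)^{-\theta_v}-1\big)\ \le\ \frac{\varphi_v\theta_vu}{(1-u)^{\theta_v+1}}\ \le\ \frac{1+\delta}{1-\delta}\,\theta_v\varphi_vp_w\ \le\ \frac{\theta_v\varphi_vp_w}{(1-\delta)^2}.
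  \]
  Since $\varphi_w/K_v\le\delta$, the term $K_vp_v$ drops by
  \[
    K_vp_v\big(1-e^{-\varphi_w/K_v}\big)\ \ge\ (1-\delta)\,\varphi_wp_v .
  \]
  With $\gamma=(1-\delta)^{-3}$, the deposit of $v$ therefore grows by at most $(1-\delta)(\gamma\theta_v\varphi_vp_w-\varphi_wp_v)$.

  Let $P=\sum\varphi_xp_y$ and $Q=\sum\varphi_yp_x$, where both sums run over the pairs of $M$ with $x\in\cX$ and $y\in\cY$. If the half without $j$ comes first, the total growth is at most $(1-\delta)(\gamma\theta_{\cX}P-Q)$. For the other order it is at most $(1-\delta)(\gamma\theta_{\cY}Q-P)$. If both bounds were positive, then \eqref{eq_theta} would give the contradiction
  \[
    P<\gamma\theta_{\cY}Q\le\gamma^2\theta_{\cX}\theta_{\cY}P\le P .\qedhere
  \]
\end{proof}

A suitable order can be found from the prices alone, without asking anything.

\begin{lemma}\label{lem_budget}
  For every $f\in\cM_{n,r}$ and every input, \textsc{Sweep} determines $\cE\cap V$ with at most $\Phi$ questions.
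\end{lemma}
\begin{proof}
  A set is deleted only if it has been asked or has a neighbor known to be exceptional, so the result is correct. We prove the bound by induction on $|V|$. The case $V=\emptyset$ is trivial.

  In a question step the only exceptional set that can be deleted is $v$, and then all its neighbors go with it. So a remaining set is a hole afterwards if and only if it was one before. The terms of $v$ in $\Phi$ add up to at least $1$. This is clear if $D_v\ge 1$. Otherwise $V=\{v\}$, so $v$ is exceptional or a hole of $V$, and both of its prices exceed $1$ by \eqref{eq_cheap}. Hence the budget drops by at least $1$, which pays for the question.

  For a splitting step we show that the budgets of the two calls add up to at most $\Phi$. No exceptional set is deleted from $V''$. A set not covered by $M$ has all its neighbors from $V$ in its own half, so its terms do not change. Now take $(v,w)\in M$. If $v$ is not exceptional, then $w$ is a hole in the second call if and only if it is a hole of $V$. We leave aside the change in the deposit of $v$ and compare the other terms of $v$ and $w$.
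  \begin{itemize}
    \item Let $v$ be exceptional. Its term $t_v$ grows by $\varphi_w$, while the deposit $D_w\ge\varphi_w$ disappears.
    \item Let $v$ be a hole of $V'$. It contributes $s_v-\Delta_v$ to the first call, and the deposit of $w$ grows by $\Delta_v$. Together this is $s_v$. If $w$ is not exceptional, then $v$ is a hole of $V$, and $s_v$ was already a term of $\Phi$. If $w$ is exceptional, then its term $t_w$ has dropped by $s_v$.
    \item In the remaining case $v$ has an exceptional neighbor in $V'$. It is a hole neither of $V'$ nor of $V$, and nothing changes.
  \end{itemize}
  So in no case does the sum of these terms grow. By Lemma~\ref{lem_order}, the changes that we left aside add up to at most $0$. Both halves are smaller than $V$, so the induction hypothesis applies to both calls.
\end{proof}

\begin{theorem}\label{thm_upper}
  For $1\le k\le\min(r,d)$ there is a deterministic algorithm for $\cM_{n,r}$ whose competitivity for weight $k$ is
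  \[
    O\big((\rho(r,d,k)+\log n)\log^2 n\big).
  \]
\end{theorem}
\begin{proof}
  We run two algorithms in turns, one question at a time, and stop as soon as one of them has finished. This costs at most twice as much as the cheaper one.

  The first algorithm is \textsc{Sweep} on $\cX\cup\cY$ with the prices $s_v=\bar s_v$ and $t_v=K_v\ln(nK_v)$. Then $\varphi_x=k\rho/r$ for $x\in\cX$, $\varphi_y=k\rho/d$ for $y\in\cY$, and $K_vp_v=1/n$. So the deposits add up to
  \[
    2k\rho W+\frac{r+d}{n}\,W\le 4k\rho W .
  \]
  Since $K_v=O(n\ell)$, we have $t_v=O(K_v\ell)$. Hence the prices $s_y$ and $t_x$ are $O\big((k\rho+\ell)\ell^2\big)$, and the prices $s_x$ and $t_y$ are $O\big((\rho+\ell)\ell^2\big)$. By \eqref{eq_border}, the former are paid only for members of $\cU$ and the latter only for members of $\cL$. Lemma~\ref{lem_budget} bounds the number of questions by
  \[
    4k\rho W+O\big((\rho+\ell)\ell^2\big)\,m_k(f).
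  \]
  If $|\cU|\ge W/2$, then the first term is at most $8\rho\, m_k(f)$ and we are done.

  The second algorithm asks all of $\cY$, and then every set in $\cX$ without an exceptional neighbor. By \eqref{eq_border} these are at most $|\cY|+|\cU|+|\cL|$ questions. Suppose that $|\cU|<W/2$. Each member of $\cU$ is contained in at most $d$ sets of $\cY$, so fewer than $dW/2=|\cY|/2$ sets of $\cY$ have value $1$. The others belong to $\cL$. Thus $|\cY|\le 2|\cL|$, and the second algorithm asks at most $3m_k(f)$ questions.
\end{proof}

\begin{corollary}\label{cor_upper}
  Fix $a,b\ge 0$. Deterministic algorithms for all the classes $\cM_{n,r}$ with
  \[
    A(f)=O\Big(\big(n^a|\cU|+n^b|\cL|\big)\log^3 n\Big)
  \]
  exist if and only if $\max(a,b)+\sqrt{ab}\ge 1$. The same holds for randomized algorithms.
\end{corollary}
\begin{proof}
  Necessity is Corollary~\ref{cor_lower}. For sufficiency we may assume $b\le a$ by duality. If $n^a\ge\min(r,d)$, we apply Theorem~\ref{thm_upper} with $k=\min(r,d)$, for which $\rho=1$. Otherwise $a<1$, and we apply it with $k=n^{a-b}$. Then $\rho(r,d,k)\le\rho(n,n,k)\le n^b$ by Lemma~\ref{lem_rho}(c) and \eqref{eq_equiv}.
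\end{proof}

The algorithm need not be told that $f$ is a two-level function. A binary search along one maximal chain leaves at most three candidates for $r$. For each of them we run the algorithm above and then verify its output by asking the minimal upper and maximal lower sets of that output. If these runs take turns with \textsc{Find-Border}, we get an algorithm for all of $\cM_n$. It keeps Gainanov's bound up to a constant factor and an additive $O(\log n)$, and it meets the bound of Corollary~\ref{cor_upper} on two-level functions.

\section{Conclusion}
\noindent
We have charged the questions of a learning algorithm separately to the minimal upper and the maximal lower sets. The exponents of the two charges must satisfy $\max(a,b)+\sqrt{ab}\ge 1$. For two-level functions this condition is exact, and randomization does not change it. For arbitrary monotone functions the lower bound is matched by \textsc{Find-Border} at the two ends of the curve, and in the setting of Corollary~\ref{cor_rank}.

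We have not shown that the inner points of the curve can be attained on all of $\cM_n$. In particular, our results do not determine the order of $c_n^\star$. The proof of Theorem~\ref{thm_upper} places a deposit on every unknown set in advance. This is affordable on two levels, where the number of such sets is at most $(n+1)(|\cU|+|\cL|)$, whereas in general it can be exponentially larger than $|\cU|+|\cL|$. Any lower bound with better exponents than \eqref{eq_curve} would have to use functions that change their value on at least three levels.

\end{document}
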